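# The Price of Constant Space in Bayesian Bandits with Independent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a bandit algorithm can lose by working in constant space, measured against the best algorithm with unlimited memory. The $K$ arms are drawn independently from known priors, rewards lie in a fixed finite subset of $[0,1]$, and the horizon $T$ is known. The program may depend on the priors, and only working memory is counted. Let $\mathrm{OPT}$ be the optimal Bayesian regret with unlimited memory. For every choice of priors, we give an algorithm with $O(1)$ words of space and Bayesian regret
$$O\Big(\frac{\log T}{\log\log T}\cdot\mathrm{OPT}+\frac1T\Big).$$
This factor cannot be improved. For large $T$ and $200\le K\le\sqrt T$, there is an i.i.d. prior on Bernoulli arms under which every algorithm with at most $K/100$ bits loses a factor $\Omega(\log T/\log\log T)$. Independence is necessary: under correlated priors the loss can be polynomial in $T$.

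## 1 Introduction

In a stochastic bandit problem, a player pulls one of $K$ arms in each of $T$ steps. A pull of arm $i$ costs $\Delta_i$, the amount by which its mean reward falls short of the best mean. The expected total cost is the *regret*. Classical algorithms keep statistics for every arm, and so use $\Omega(K)$ space.

Liau, Price, Song and Yang (2018) asked what is lost when the player has only $O(1)$ words. Writing $\Delta$ for the smallest positive gap, they came within a factor $O(\log(1/\Delta)/\log\log(1/\Delta))$ of the UCB bound $\sum_i(\log T)/\Delta_i$. They conjectured that some distribution over instances forces a loss of this shape.

The UCB bound, however, only stands in for what unlimited memory can achieve, and it can exceed the optimal regret by a large factor. Matching it would not show that memory is useless. We therefore compare with the optimum itself. Given a distribution over instances, let $\mathrm{OPT}$ be the smallest expected regret of any algorithm. How close to $\mathrm{OPT}$ can constant space get? We answer this when the arms are drawn independently, which is the Bayesian form of having no structure among the arms.

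**Our techniques.** The Gittins index policy is within a constant factor of $\mathrm{OPT}$, but it keeps a priority queue of all $K$ arms. We do not try to follow its trajectory. Instead we sample, with exactly the right distribution, the arm it would play at a random time of order $t$. This arm is the maximizer of $K$ independent random variables. We find it by scanning the arms against a decreasing sequence of thresholds. Each scan needs the states in which the previous scan left the arms, and we regenerate those states by rejection sampling. Independence lets us choose the thresholds so that all the regeneration costs $O(\mathrm{OPT})$.

A scan can still waste time on a mediocre arm before it reaches a good one. To limit this, each scan starts from two *leaders* sampled at a smaller time scale. If consecutive scales differ by a factor $\rho$, there are about $\log T/\log\rho$ scales, each costing $O(\mathrm{OPT})$. Using two leaders squares the probability of a poor start. This makes the waste summable over all scales, to a total of $O(\rho\sqrt{\log T}\cdot\mathrm{OPT})$. Taking $\rho\approx(\log T)^{1/4}$ gives our first result.

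**Theorem 1.1.** *Fix a finite reward set $\mathcal X\subset[0,1]$. For every $K$, every known horizon $T\ge16$, and every known prior under which the arms are independent, there is a randomized algorithm with $O(1)$ words of working memory and Bayesian regret*
$$O\Big(\frac{\log T}{\log\log T}\cdot\mathrm{OPT}+\frac1T\Big).$$
*The constant in the regret is absolute. The algorithm uses read-only tables that depend only on the prior and $T$.*

The priors may differ between arms and need no regularity.

For the lower bound, we make half of the arms worthless and the other half nearly tied. A good algorithm must return to the nearly tied arms in about $\log T/\log\log T$ separate periods. With little memory it cannot recall which arms these are, so it pays for the worthless ones in every period.

**Theorem 1.2.** *For all sufficiently large $T$ and all $200\le K\le\sqrt T$, there is a prior with i.i.d. Bernoulli arms such that $\mathrm{OPT}=O(K)$, while every algorithm with at most $K/100$ bits of memory has Bayesian regret*
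$$\Omega\Big(K\cdot\frac{\log T}{\log\log T}\Big).$$

Together the theorems show that the worst-case price of $O(1)$ words for independent arms is $\Theta(\log T/\log\log T)$, up to the additive $O(1/T)$. This holds whenever $C\log T\le K\le\sqrt T$, where $C$ depends on the number of words. Raising the memory to $K/100$ bits does not change the order of the price.

The smallest gap in the support of our hard prior satisfies $\log(1/\Delta)=\Theta(\log T)$, so the factor has the form that Liau et al. predicted. Their conjecture multiplies this factor by the UCB bound rather than by $\mathrm{OPT}$, and we neither prove nor refute that literal statement.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 prove Theorems 1.1 and 1.2. Section 6 shows that independence cannot be dropped. Appendix A returns to the conjecture and derives a lower bound that involves no prior.

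## 2 Related Works

With unlimited memory, Lai and Robbins (1985) found the asymptotically optimal regret on a fixed instance, and Auer, Cesa-Bianchi and Fischer (2002) gave the finite-time analysis of UCB. Gittins (1979) solved the discounted Bayesian problem with independent arms. We use the running minimum of the index, which is the prevailing charge of Weber (1992). Viewing the discounted problem through a maximum of independent variables is also classical, and underlies the formula of Whittle (1980).

Finite-memory bandits go back to Cover and Hellman (1970) and earlier. Our starting point is Liau et al. (2018). From them we take the plan of repeated scans guided by the previous round's best arm, and the idea of spacing the rounds by a polylogarithmic factor. Chaudhuri and Kalyanakrishnan (2020) and Agarwal, Khanna and Patil (2022) give worst-case regret bounds with few stored arms. Assadi and Wang (2020) study best-arm identification with few stored arms, and Braverman et al. (2026) study adversarial rewards in small space. These works compare with explicit rates, not with the optimum for a given prior.

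The closest lower bounds restrict a second resource along with memory. Agarwal et al. (2022) and Assadi and Wang (2024) restrict the number of passes over a stream of arms. The latter show that sample-optimal identification with sublinear arm memory needs $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes. Huang et al. (2026) restrict the number of batches.

Our hard prior borrows from both lines. Special arms at many scales come from the two streaming papers. A hidden half of zero-mean arms, and a change of measure on a prefix of one arm's rewards, appear in Huang et al. In Theorem 1.2, memory is the only restricted resource.

For Bayesian bandits, Farias and Madan (2011) and Guha and Munagala (2013) show that policies which never return to a discarded arm earn a constant fraction of the optimal *reward*. Such a guarantee allows regret linear in $T$, so it does not imply Theorem 1.1.

## 3 Preliminary

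**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1\{\cdot\}$ for an indicator. The divergence between Bernoulli laws with means $a$ and $b$ is $\mathrm{kl}(a,b)$. A word has $O(\log(KT))$ bits. We assume $K\ge2$, since a single arm has no regret.

### 3.1 Problem Formulations

**Definition 3.1.** An *instance* $\nu=(\nu_1,\dots,\nu_K)$ consists of distributions on a fixed finite set $\mathcal X\subset[0,1]$, with means $\mu_i$. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. The instance is drawn once from a *prior*. Given $\nu$, each pull of arm $i$ returns an independent sample of $\nu_i$. The arms are *independent* if $\nu_1,\dots,\nu_K$ are independent under the prior.

An algorithm that pulls $I_1,\dots,I_T$ has *Bayesian regret* $\mathbb E\sum_{s=1}^T\Delta_{I_s}$. The minimum of this quantity over all algorithms is $\mathrm{OPT}$.

**Definition 3.2.** An algorithm uses $W$ *bits* if it keeps a state in $\{0,1\}^W$, starting from a fixed state. It chooses each arm from its state, and updates the state from the observed reward. These rules may be randomized and may depend on $K$, $T$ and the prior.

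Any arm may be pulled at any time. Our lower bounds also let the rules read the current time and an unlimited random seed for free. Our algorithm needs only fresh coin flips.

### 3.2 Standard Facts

The *record* of a sequence of rewards is the vector counting each value of $\mathcal X$.

**Fact 3.3** (Gittins, 1979; Weber, 1992). *Suppose the arms are independent, and let $0<\gamma<1$. Each arm $i$ has an index $G_i$, a function of its record determined by its prior and $\gamma$, with the following property. Any policy that always pulls an arm of largest current index minimizes $\mathbb E\sum_{s\ge1}\gamma^{s-1}\Delta_{I_s}$.*

The usual statement is that such a policy maximizes discounted reward, which is equivalent.

**Fact 3.4** (Bernstein). *Let $\hat a$ be the average of $m$ independent Bernoulli variables with mean $a\le\epsilon$. For $0<u\le\epsilon$,*
$$\Pr[|\hat a-a|\ge u]\le2e^{-mu^2/(3\epsilon)}.$$

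We also use the inequalities of Hoeffding and Pinsker, and the bounds
$$\frac{(a-b)^2}{2\max\{1-a,1-b\}}\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}.\tag{1}$$

## 4 GittinsConstSpace with Known $T$

Throughout this section the arms are independent, $T\ge16$, and $\gamma=1-1/T$.

**Theorem 4.1** (Restatement of Theorem 1.1). *Algorithm 1 uses $O(1)$ words of working memory and has Bayesian regret $O\big(\frac{\log T}{\log\log T}\mathrm{OPT}+\frac1T\big)$.*

The algorithm is built from keys, marks and thresholds, which we define in turn.

**Keys.** Consider the pairs $(G_i(c),i)$, where $c$ ranges over records of fewer than $T$ rewards. Records that are impossible under the prior get an arbitrary index. Sort the distinct pairs lexicographically and rename them $1,\dots,Q$. These numbers are the *keys*. Each key belongs to exactly one arm, and $Q\le KT^{|\mathcal X|}$.

A *run* of arm $i$ is an infinite sequence of fresh pulls of that arm, starting from the empty record. The key $g_i(n)$ of its $n$-th pull is the smallest key among the records held just before pulls $1,\dots,\min\{n,T\}$. Thus $g_i(n)$ is known before the pull is made, is nonincreasing in $n$, and is constant for $n\ge T$. A run in progress takes $O(1)$ words to store.

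The *reference policy* keeps one run of every arm and always makes the available pull with the largest key. Let $a_s$ be the arm it pulls at time $s$, and define
$$R=\mathbb E\sum_{s\ge1}\gamma^{s-1}\Delta_{a_s},\qquad F_x(\nu)=\sum_{s\ge1}\gamma^{s-1}\Pr[\Delta_{a_s}>x\mid\nu].$$
Then $R=\mathbb E\int_0^1F_x(\nu)\,dx$.

**Lemma 4.2.** $R\le4\,\mathrm{OPT}$.

*Proof.* Restart an optimal horizon-$T$ algorithm from scratch every $T$ steps. Its discounted regret is at most $\mathrm{OPT}\sum_{r\ge0}\gamma^{rT}\le2\,\mathrm{OPT}$. By Fact 3.3, every Gittins policy satisfies the same bound.

Let $\sigma$ be the first time at which the reference policy pulls some arm $i$ for the $T$-th time. We claim that through time $\sigma$, every arm other than the one about to be pulled has its index equal to its running minimum. This holds initially. After a pull, either the key of the pulled arm is unchanged and that arm is pulled again, or its key drops and its index equals the new minimum. This proves the claim.

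The pulled arm has index at least its own running minimum, and therefore at least every other index. So through time $\sigma$ the reference policy agrees with a Gittins policy. Its expected discounted regret in that period is at most $2\,\mathrm{OPT}$.

After time $\sigma$ it pulls $i$ forever, at discounted cost $T\gamma^\sigma\Delta_i$. The first $T$ pulls of $i$ have already cost at least this much. ∎

**Marks.** Fix an integer $t$ with $2\le t\le T$, and *mark* each pull independently with probability $1/t$. A *sample* $\omega=(\omega_1,\dots,\omega_K)$ consists of one marked run of each arm, independent given $\nu$. Let $\tau_i$ be the position of the first mark in $\omega_i$, and let
$$\kappa_i=g_i(\tau_i),\qquad w=\arg\max_i\kappa_i.$$
We call $w$ the *winner*. The pairs $(\nu_i,\omega_i)$ are independent across arms.

**Lemma 4.3.** *We have $\Pr[\Delta_w>x\mid\nu]\le F_x(\nu)/t$, and*
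$$\sum_i\mathbb E\sum_{n\le\tau_i}\Delta_i\,\mathbf 1\{\kappa_m\le g_i(n)\text{ for all }m\ne i\}\le R.$$

*Proof.* Run the reference policy on $\omega$. The keys of its pulls are nonincreasing in time. Suppose its first marked pull is of arm $m$. That pull has key $\kappa_m$, which exceeds the next key of every other arm, and hence exceeds every other $\kappa_i$. So $m=w$.

The pulls made up to and including this one are the first $\tau_w$ pulls of $w$, together with the pulls of other arms whose keys exceed $\kappa_w$. These are exactly the pairs $(i,n)$ counted in the sum.

The policy ignores the marks. Given $\nu$ and the rewards, no mark precedes pull $s$ with probability $(1-1/t)^{s-1}\le\gamma^{s-1}$. Pull $s$ is the first marked pull with probability at most $\gamma^{s-1}/t$. Summing over $s$ gives both claims. ∎

**Thresholds.** Let $\phi_m(\theta)=\Pr[\kappa_m\le\theta]$. This probability averages over the prior, so it is known in advance.

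**Lemma 4.4.** *There are integers $Q=\theta_0>\theta_1>\dots>\theta_J\ge0$ and sets $D_1,\dots,D_J$, each of at most three arms, with the following properties. Here $\psi_{m,j}=\phi_m(\theta_j)/\phi_m(\theta_{j-1})\le1$.*

1. *For $j<J$, every $\phi_m(\theta_j)$ is positive. Some $\phi_m(\theta_J)$ is zero.*
2. *For every $j\in[J]$, $\prod_{m\notin D_j}\psi_{m,j}\ge1/2$.*
3. *For $1\le j<J$ and every set $U$ of at most two arms, $\prod_{m\notin U}\psi_{m,j}\le1/2$.*

*Proof.* Given $\theta_{j-1}$, lower $\theta$ from $\theta_{j-1}$ one unit at a time, and follow the $K$ ratios $\phi_m(\theta)/\phi_m(\theta_{j-1})$. Stop as soon as some ratio is zero, or the product of all but the two smallest ratios is at most $1/2$. This happens by $\theta=0$. Call the stopping point $\theta_j$, and set $J=j$ if some ratio is zero.

Property 1 is immediate. Property 3 holds because removing the two smallest ratios leaves the largest possible product.

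Let $D_j$ consist of the two arms with the smallest ratios at $\theta_j+1$, together with the arm that owns the key $\theta_j+1$. The ratios of the other arms are the same at $\theta_j$ as at $\theta_j+1$. We did not stop at $\theta_j+1$, so their product exceeds $1/2$. ∎

The algorithm reads the keys from a table, along with the thresholds and sets for each value of $t$ that it uses. The tables have size polynomial in $K$ and $T$. In the pseudocode, key$(i)$ is the key of the next pull in the current run of arm $i$, and $q$ is a fixed prime in $[K,2K]$.

**Algorithm 1.** Execution stops after $T$ pulls.

```
procedure GittinsConstSpace(K, T)
    ρ ← ⌈(log₂ T)^(1/4)⌉,  t ← 2
    P ← {the arm with the largest initial key}
    while t < T:
        P ← {Winner(t, P), Winner(t, P)}       two separate calls
        t ← min(T, ρt)
    repeat forever: Winner(T, P)               final phase

procedure Winner(t, P)                         pulls are marked w.p. 1/t
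    draw α from {1,…,q−1} and β from {0,…,q−1} uniformly
    for pass j = 1, …, J:
        S ← P ∪ D_j,  z ← θ_j,  best ← none
        for each i in S: Rebuild(i, θ_{j−1})
        while best = none and some i in S has key(i) > z:
            Probe(the arm of S with the largest key)
        for each i not in S, in increasing order of (αi + β) mod q:
            Rebuild(i, θ_{j−1})
            while key(i) > z: Probe(i)
            forget the run of i
        forget the runs of S
        if best ≠ none: return best

procedure Rebuild(i, θ)
    start a fresh run of arm i
    while key(i) > θ:
        pull i
        if the pull is marked: discard the run and start a fresh one

procedure Probe(i)
    λ ← key(i), then pull i
    if the pull is marked: z ← λ,  best ← i
```

At most six runs are stored at a time. The scanning order is generated by counting through the residues modulo $q$ and inverting the affine map. The algorithm therefore uses $O(1)$ words.

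We first analyze a single call of Winner$(t,P)$, run to completion regardless of the horizon. The set of leaders $P$ has one or two arms and is chosen before the call. It may be correlated with $\nu$.

For each pass and each arm, imagine that a list of independent marked runs is drawn in advance. In pass $j$, Rebuild *accepts* the first run on the list with $\kappa_i\le\theta_{j-1}$. Probes then continue that run.

**Lemma 4.5.** *Let $\omega^{(j)}$ be the runs accepted in pass $j$. For every nonnegative function $f$,*
$$\mathbb E\big[f(\omega^{(j)})\mathbf 1\{\text{pass }j\text{ is reached}\}\mid\nu,P,\alpha,\beta\big]=\mathbb E\big[f(\omega)\mathbf 1\{\max_m\kappa_m\le\theta_{j-1}\}\mid\nu\big].$$
*The call terminates almost surely. Given $\nu$ and $P$, its output has the law of $w$ given $\nu$.*

*Proof.* After the arms of $S$ are probed, $z$ is the maximum of $\theta_j$ and the values $\kappa_m$ of their accepted runs. This is the argument of Lemma 4.3 restricted to $S$. Processing a further arm $i$ replaces $z$ by $\max\{z,\kappa_i\}$. So pass $j$ returns the winner of $\omega^{(j)}$ if $\max_m\kappa_m>\theta_j$, and otherwise returns nothing.

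Given that pass $j$ is reached, $\omega^{(j)}$ has the law of $\omega$ conditioned on $\max_m\kappa_m\le\theta_{j-1}$. By induction on $j$, pass $j$ is reached with probability $\Pr[\max_m\kappa_m\le\theta_{j-1}\mid\nu]$. In particular, a pass in which some arm has acceptance probability zero is almost surely not reached. This proves the identity.

By Lemma 4.4, $\max_m\kappa_m>\theta_J$ almost surely. Summing the identity over the events $\theta_j<\max_m\kappa_m\le\theta_{j-1}$ gives the remaining claims. ∎

The next lemma lets us charge our pulls to those of the reference policy. Fix an arm $i$, a key $\lambda$ and a real number $x$. Define
$$A_m=\{\kappa_m\le\lambda\},\qquad H_m=\{\mu_m>x\},\qquad \pi_i(\lambda,x)=\Pr\Big[\bigcap_{m\ne i}A_m\cap\bigcup_{m\ne i}H_m\Big].$$
We have $\Delta_i=\int_{\mu_i}^1\mathbf 1\{\mu_m>x\text{ for some }m\ne i\}\,dx$. By independence, the second claim of Lemma 4.3 therefore reads
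$$\sum_i\mathbb E\sum_{n\le\tau_i}\int_{\mu_i}^1\pi_i(g_i(n),x)\,dx\le R.\tag{2}$$

**Lemma 4.6.** *For each $m\ne i$, let $B_m$ be an event determined by $(\nu_m,\omega_m)$. Suppose that*
$$\prod_{m\notin U}\Pr[B_m]\le c\prod_{m\notin U}\Pr[A_m]$$
*for every set $U$ with $i\in U$ and $|U|\le2$. Then*
$$\Pr\Big[\bigcap_{m\ne i}B_m\cap\bigcup_{l\ne i}(A_l\cap H_l)\Big]\le2c\,\pi_i(\lambda,x).$$

*Proof.* Let $a=\prod_{m\ne i}\Pr[A_m]$. Taking $U=\{i\}$ bounds the left side by $ca$, so we may assume $a>0$.

Put $h_l=\Pr[H_l\mid A_l]$. A union bound, with $U=\{i,l\}$, bounds the left side by
$$\sum_{l\ne i}h_l\Pr[A_l]\prod_{m\ne i,l}\Pr[B_m]\le ca\sum_{l\ne i}h_l.$$
It is therefore at most $ca\min\{1,\sum_lh_l\}$. On the other hand,
$$\pi_i(\lambda,x)=a\Big(1-\prod_{l\ne i}(1-h_l)\Big)\ge\frac a2\min\Big\{1,\sum_{l\ne i}h_l\Big\}.\qquad∎$$

**Lemma 4.7.** *The expected regret of all pulls made by Rebuild in one call is at most $4R$.*

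*Proof.* Condition on $\nu$. One attempt to rebuild arm $i$ in pass $j$ makes $\#\{n\le\tau_i:g_i(n)>\theta_{j-1}\}$ pulls. By Wald's identity, all attempts together make in expectation the mean of this count divided by $\Pr[\kappa_i\le\theta_{j-1}\mid\nu]$.

The pass is reached with probability $\prod_m\Pr[\kappa_m\le\theta_{j-1}\mid\nu]$, which cancels that denominator. If the denominator is zero, the pass is not reached. So the expected regret is at most
$$\sum_i\mathbb E\sum_{n\le\tau_i}\sum_{r=1}^{J-1}\Delta_i\,\mathbf 1\{g_i(n)>\theta_r\}\,\mathbf 1\{\kappa_m\le\theta_r\text{ for all }m\ne i\}.$$

Fix $i$ and $n$, condition on $(\nu_i,\omega_i)$, and put $\lambda=g_i(n)$. Let $r_0$ be the least index with $\theta_{r_0}<\lambda$. If there is none, this pull contributes nothing.

For $r_0\le r<J$, take $B_m=\{\kappa_m\le\theta_r\}\subseteq A_m$. Property 3 of Lemma 4.4 gives, for $|U|\le2$,
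$$\prod_{m\notin U}\phi_m(\theta_r)\le2^{r_0-r}\prod_{m\notin U}\phi_m(\theta_{r_0})\le2^{r_0-r}\prod_{m\notin U}\phi_m(\lambda).$$
Write $\Delta_i$ as an integral and apply Lemma 4.6. The term with index $r$ has conditional expectation at most $2\cdot2^{r_0-r}\int_{\mu_i}^1\pi_i(\lambda,x)\,dx$. The coefficients sum to at most $4$, and (2) finishes the proof. ∎

Let $\Delta_P=\min_{l\in P}\Delta_l$, and let $N$ be the number of probes in the call.

**Lemma 4.8.** *The expected regret of the probes is at most $4R+\mathbb E[\Delta_PN]$.*

*Proof.* Suppose pull $n$ of the accepted run of arm $i$ is a probe in pass $j$, and put $\lambda=g_i(n)$. Then
$$n\le\tau_i,\qquad\theta_j<\lambda\le\theta_{j-1},\qquad\kappa_m\le\lambda\ \text{ for all }m\in(P\cup D_j)\setminus\{i\}.$$
For $i\in S$, the last condition holds because the other runs in $S$ are still unmarked and have smaller keys. For $i\notin S$, it holds because $\lambda>z$.

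Applying this condition to the best arm of $P$ gives
$$\Delta_i\le\Delta_P+\int_{\mu_i}^1\mathbf 1\{\mu_l>x\text{ and }\kappa_l\le\lambda\text{ for some }l\ne i\}\,dx.$$
Over all probes, the first terms sum to $\Delta_PN$.

To bound the integrals, drop the conditions on arms of $P\setminus D_j$, which only enlarges the set of pulls counted. The resulting sum does not involve $P$. Lemma 4.5 lets us evaluate it on a single sample $\omega$, restricted in pass $j$ to the event $\max_m\kappa_m\le\theta_{j-1}$.

Fix $i$ and $n$, and condition on $(\nu_i,\omega_i)$. The key $\lambda$ determines $j$. Take $B_m=A_m$ for $m\in D_j$, and $B_m=\{\kappa_m\le\theta_{j-1}\}$ otherwise. The pull is counted only on $\bigcap_{m\ne i}B_m$.

For $m\notin D_j$ we have $\Pr[B_m]\le\Pr[A_m]/\psi_{m,j}$. By property 2 of Lemma 4.4, Lemma 4.6 applies with $c=2$. So this pull contributes at most $4\int_{\mu_i}^1\pi_i(\lambda,x)\,dx$. Now apply (2). ∎

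**Lemma 4.9.** $\mathbb E[\Delta_PN]\le12\,t\sqrt{\log_2T}\;\mathbb E[\Delta_P]+16/T^2$.

*Proof.* Let $M$ be the number of marked probes. Each mark is a fresh coin flip, so $\mathbb E[N\mid\nu,P]=t\,\mathbb E[M\mid\nu,P]$. Marked probes occur only in the last pass of the call.

Let $Y_j$ count the arms $m\notin D_j$ whose accepted run in pass $j$ has $\kappa_m>\theta_j$. Let $Y$ be its value in the last pass. By Lemmas 4.4 and 4.5, and since $2-\psi\le1/\psi$,
$$\mathbb E[2^Y]\le\sum_{j=1}^J\prod_m\phi_m(\theta_{j-1})\prod_{m\notin D_j}(2-\psi_{m,j})\le\sum_{j\ge1}2^{1-j}\cdot2=4.\tag{3}$$

Next we show that a fixed arm precedes $r\ge1$ other fixed arms in the scanning order with probability at most $2/\sqrt r$. Bounds of this type are due to Broder et al. (2000). Let $b=\lceil q/\sqrt r\rceil$. If the arm comes first, then either its position is below $b-1$, or none of the other $r$ arms has position below $b$.

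The first event has probability $(b-1)/q\le1/\sqrt r$. For the second, note that the positions of two arms form a uniform pair of distinct residues. The number of the $r$ arms below $b$ therefore has mean $rb/q$ and variance at most $rb/q$. By Chebyshev's inequality, it is zero with probability at most $q/(rb)\le1/\sqrt r$.

The arms of $S$ produce at most one marked probe in total. An arm outside $S$ produces at most one, and only if it is counted by $Y$ and precedes every arm outside $S$ with a larger $\kappa$. The order is independent of $\nu$, $P$ and the runs. Conditioned on these, the mean of $M$ is thus at most
$$2+\sum_{r=1}^{Y-1}\frac2{\sqrt r}\le2+4\sqrt Y.$$

If $Y>6\log_2T$, then $\sqrt Y\le2^{Y/2}\le2^Y/T^3$. In all cases, then,
$$2+4\sqrt Y\le12\sqrt{\log_2T}+4\cdot2^Y/T^3.$$
Multiply by $t\Delta_P$ and take expectations, using (3), $\Delta_P\le1$ and $t\le T$. ∎

*Proof of Theorem 4.1.* By Lemmas 4.7–4.9, a call of Winner$(t,P)$ has expected regret at most
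$$8R+12\,t\sqrt{\log_2T}\;\mathbb E[\Delta_P]+16/T^2.\tag{4}$$
Let $2=t_0<t_1<\dots<t_{k_*}=T$ be the values taken by $t$, and let $P_k$ be the leaders used with $t_k$. Since $\rho=\lceil(\log_2T)^{1/4}\rceil\ge2$, we have $k_*=O(\log T/\log\log T)$.

Extra pulls only add regret. We may therefore complete all calls before the final phase, and give the final phase $T$ pulls of its own.

*The final phase.* Every call contains a marked pull. So the $r$-th call starts within $T$ pulls only if at least $r-1$ of those pulls are marked. Given $\nu$ and $P_{k_*}$, this has probability at most $\Pr[\mathrm{Bin}(T,1/T)\ge r-1]$, and these bounds sum to $2$. Under the same conditioning, the regret of a call is independent of whether it starts in time. The final phase thus costs at most twice (4), as does each earlier scale.

*The leaders.* We have $P_0=\{a_1\}$, so $t_0\,\mathbb E[\Delta_{P_0}]\le2R$. By Lemma 4.5, given $\nu$, the two outputs that form $P_{k+1}$ are independent copies of the winner at scale $t_k$. Lemma 4.3 gives
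$$\Pr[\Delta_{P_{k+1}}>x\mid\nu]\le\min\{1,F_x/t_k\}^2.$$
Therefore
$$\sum_{k<k_*}t_{k+1}\Pr[\Delta_{P_{k+1}}>x\mid\nu]\le\rho\sum_{k<k_*}\min\{t_k,F_x^2/t_k\}\le4\rho F_x.$$
The last step splits the sum at $t_k=F_x$ into two geometric series, each at most $2F_x$. Integrating over $x$ and averaging over $\nu$ yields
$$\sum_{k=0}^{k_*}t_k\,\mathbb E[\Delta_{P_k}]\le(4\rho+2)R.$$

*The total.* The Bayesian regret is at most
$$2(k_*+1)\Big(8R+\frac{16}{T^2}\Big)+24(4\rho+2)\sqrt{\log_2T}\,R.$$
The last term is $O((\log T)^{3/4}R)$. Lemma 4.2 completes the proof. ∎

## 5 Lower Bound for Sublinear Space

Let $T$ be sufficiently large and $200\le K\le\sqrt T$. Put
$$\ell=\ln T,\qquad\epsilon=T^{-1/8},\qquad L=\Big\lfloor\frac{\ell}{16\ln\ell}\Big\rfloor.$$
For $k\in[L]$, define
$$d_k=\epsilon\,\ell^{-2k},\qquad n_k=\epsilon/d_k^2,\qquad p_k=\ell^{-2k-2}.$$
These satisfy
$$p_kd_kn_k=\ell^{-2},\qquad n_{k+1}=\ell^4n_k,\qquad n_L\le T^{3/8},\qquad\sum_kp_k\le1/2.\tag{5}$$

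**Definition 5.1.** Under the *hard prior*, the arms are Bernoulli and i.i.d. For each $k\in[L]$, an arm has *level $k$* with probability $p_k/K$, and its mean is then $1-\epsilon+d_k$. An arm with no level is equally likely to be *plain*, with mean $1-\epsilon$, or a *dud*, with mean $0$.

The following implies Theorem 1.2.

**Theorem 5.2.** *Under the hard prior, $\mathrm{OPT}=O(K)$, and every algorithm with $W\le K/100$ bits has Bayesian regret at least $KL/640$.*

**Lemma 5.3.** $\mathrm{OPT}=O(K)$.

*Proof.* Pull each arm eight times, and discard it if all eight rewards are zero. Then run phases $k=1,\dots,L$. In phase $k$, pull each remaining arm $m_k=\lceil400n_k\ell\rceil$ times. If some arm's average in this phase is at least $1-\epsilon+d_k/2$, commit to that arm. If no phase commits, play any remaining arm, or any arm if none remains.

Some non-dud is discarded with probability at most $K\epsilon^8=K/T$. By Fact 3.4 applied to the zeros, some average in some phase $k$ errs by $d_k/8$ or more with probability at most $2KL/T^2\le K/T$. These two events contribute at most $2K$ to the regret.

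Suppose neither occurs. If no arm has a level, there is no regret after the first $8K$ pulls. Otherwise let $k$ be the smallest level present. Since $d_{j+1}\le d_j/8$, no earlier phase commits, and phase $k$ commits to an arm of level $k$, which is optimal. The phases cost at most $Kd_k\sum_{j\le k}m_j=O(Kd_kn_k\ell)$.

Level $k$ is present with probability at most $p_k$. By (5), the expected cost of the phases is $O(KL/\ell)=O(K)$. ∎

Let $\Pr_0$ be the law conditioned on no arm having a level. Let $\Pr_{k,i}$ be the law conditioned on arm $i$ having level $k$ and no other arm having a level. By (5), these events have prior probability at least $1/2$ and $p_k/(2K)$ respectively. Under both laws, the arms without a level are plain or duds according to independent fair coins.

Let $s_0=0$ and $s_k=\lceil100K\ell^3n_k\rceil$. By (5), $s_L\le T$. *Window $k$* is the time interval $(s_{k-1},s_k]$. Let $Z_k$ be the number of distinct plain arms pulled in it.

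**Lemma 5.4.** *If an algorithm has Bayesian regret at most $K\ell$, then $\Pr_0[Z_k\ge K/5]\ge1/4$ for every $k\in[L]$.*

*Proof.* Let $N_i(s)$ be the number of pulls of arm $i$ up to time $s$. Under $\Pr_{k,i}$, each pull of another arm costs at least $d_k$. Hence
$$\frac1K\sum_i\mathbb E_{k,i}[T-N_i(T)]\le\frac{2K\ell}{p_kd_k}=2K\ell^3n_k.$$
Put $u_k=\lceil n_k/100\rceil\le s_k/2$. If $N_i(s_k)<u_k$, then $T-N_i(T)\ge s_k/2$. Markov's inequality gives
$$\frac1K\sum_i\Pr\nolimits_{k,i}[N_i(s_k)\ge u_k]\ge0.96.$$

The event $N_i(s_k)\ge u_k$ depends on arm $i$ only through its first $u_k-1$ rewards. By (1), the divergence between the laws of these rewards for a level-$k$ arm and for a plain arm is at most $2(u_k-1)/n_k\le0.02$. By Pinsker's inequality, making arm $i$ plain changes the probability of the event by at most $0.1$. Arm $i$ is plain with probability $1/2$ under $\Pr_0$, so
$$\mathbb E_0\,\#\{i\text{ plain}:N_i(s_k)\ge u_k\}\ge0.43K.$$

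The number of arms that reach $u_k$ pulls before window $k$ is at most $s_{k-1}/u_k=O(K/\ell)$. For large $T$ this is at most $0.03K$. Every other arm counted above is pulled during the window, so $\mathbb E_0[Z_k]\ge0.4K$. The claim follows because $Z_k\le K$. ∎

**Lemma 5.5.** *Suppose the algorithm has $W\le K/100$ bits. Under $\Pr_0$, the probability that $Z_k\ge K/5$ while fewer than $K/20$ distinct duds are pulled in window $k$ is at most $1/8$.*

*Proof.* Draw independent Bernoulli$(1-\epsilon)$ variables $X_{i,s}$. Let arm $i$ return $X_{i,s}$ at time $s$ if it is plain, and $0$ if it is a dud. Condition on these variables and on the algorithm's seed. The types of the arms remain independent fair coins.

Fix any one of the $2^W$ states, and run the algorithm through the window starting from that state. Reveal an arm's type when it is first pulled in this execution. The next arm revealed depends only on the types revealed so far. The revealed types therefore form a sequence of independent fair coins, which we extend with extra coins if necessary.

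Suppose this execution meets at least $K/5$ plain arms and fewer than $K/20$ duds. Then fewer than a quarter of the first $\lceil K/5\rceil$ coins are duds. By Hoeffding's inequality, this has probability at most $e^{-K/40}$.

The actual execution in the window is one of these $2^W$ executions. A union bound gives $2^{K/100}e^{-K/40}\le1/8$, since $K\ge200$. ∎

*Proof of Theorem 5.2.* Lemma 5.3 gives the first claim. For the second, we may assume that the regret is at most $K\ell$, since $\ell\ge L$.

By Lemmas 5.4 and 5.5, each window has $\Pr_0$-probability at least $1/8$ of containing both a pull of a plain arm and at least $K/20$ pulls of duds. Each such pull of a dud costs $1-\epsilon\ge1/2$. The event defining $\Pr_0$ has probability at least $1/2$, so the Bayesian regret is at least
$$\frac12\cdot L\cdot\frac18\cdot\frac K{20}\cdot\frac12=\frac{KL}{640}.\qquad∎$$

## 6 Correlated Arms

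A correlated prior can encode the identity of the best arm as a hard function of the other arms. The standard counting argument for branching programs then shows that Theorem 1.1 fails without independence.

**Theorem 6.1.** *For all sufficiently large $T$ and all $K\ge4\log_2T$, there is a prior on Bernoulli instances with $\mathrm{OPT}=O(K\log T)$ under which every algorithm with $W\le K/2$ bits has Bayesian regret at least $\sqrt T/25$.*

When $K$ is a large constant times $\log T$, the price of $O(1)$ words is thus $\Omega(\sqrt T/\log^2T)$.

*Proof.* Let $n=K-2$ and $d=1/(10\sqrt T)$. Let $f:\{0,1\}^n\to\{\pm1\}$ be a function chosen below. Draw $x\in\{0,1\}^n$ uniformly, and give arm $i\le n$ mean $x_i/4$. The last two arms, called $+$ and $-$, have means $1/2+f(x)d$ and $1/2-f(x)d$.

With unlimited memory, $\lceil8\ln T\rceil$ pulls of each of the first $n$ arms reveal $x$, except with probability at most $K/T^2$. So $\mathrm{OPT}=O(K\log T)$.

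For a $W$-bit algorithm, let $N_+$ and $N_-$ count the pulls of the last two arms, and put $h=(N_+-N_-)/T\in[-1,1]$. The best arm is pulled at most $T(1+f(x)h)/2$ times, and every other pull costs at least $2d$. The regret is therefore at least $dT(1-\mathbb E[f(x)h])$.

Consider the modified experiment in which the last two arms both have mean $1/2$. Fix the seed and the uniform random variables that generate the rewards. Then $h$ is a function of $x$. It is specified by listing, for each time and state, one arm and two successor states. All such functions, over all algorithms, lie in a single family of size at most $(K4^W)^{T2^W}$.

For a uniformly random $f$ and a fixed $h$, Hoeffding's inequality gives
$$\Pr_f\big[\mathbb E_x[f(x)h(x)]>1/4\big]\le e^{-2^n/32}.$$
The logarithm of the size of the family is at most $2KT2^{K/2}$, which is less than $2^n/32$ for large $T$. Hence some $f$ has correlation at most $1/4$ with every member of the family. Fix this $f$.

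By (1), the divergence between the actual and modified experiments is at most $4d^2T=0.04$. Their total variation distance is thus below $0.15$. In the actual experiment, $\mathbb E[f(x)h]\le0.55$, and the regret is at least $0.045\sqrt T$. ∎

## 7 Conclusion

For independent arms with known priors, a fixed finite reward set and a known horizon, constant space comes within a factor $O(\log T/\log\log T)$ of the optimal Bayesian regret, up to an additive $O(1/T)$. For one i.i.d. Bernoulli prior, even $K/100$ bits cannot do better. Both bounds come from the same effect: a player who forgets must pay for the bad arms again at each time scale.

Two questions remain. Our hard prior uses means at $0$ and close to $1$, and we do not know whether the price is unbounded when all Bernoulli means lie in $[1/4,3/4]$. We also do not know whether the tables of Algorithm 1 can be replaced by a small-space computation from a description of the prior.

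## Appendix A: Discussion of the Conjecture of Liau, Price, Song and Yang

The conjecture asks for a distribution on which $O(1)$ words force regret
$$\Omega\Big(\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}\cdot\frac{\log(\Delta_i/\Delta)}{\log\log(\Delta_i/\Delta)}\Big).$$
On a typical instance of our hard prior, the UCB bound is already $\Theta(K\log T)$, which exceeds our lower bound. This is why Theorem 5.2 does not settle the conjecture. The smallest gap in the support is $d_L\in[T^{-1/4},T^{-1/8}]$, so our factor $L$ does have order $\log(1/d_L)/\log\log(1/d_L)$.

The loss becomes visible on individual instances once the UCB bound is replaced by the sharper expression of Lai and Robbins. Allowing an extra unit of regret for each suboptimal arm, define
$$\mathrm{LR}(\nu)=\sum_{i:\Delta_i>0}\Big(1+\frac{\Delta_i\ln T}{\mathrm{kl}(\mu_i,\mu_*)}\Big).$$

**Corollary A.1.** *Let $T$ be sufficiently large and $200\le K\le\sqrt T$. For every algorithm with at most $K/100$ bits, there is a Bernoulli instance $\nu$, which may depend on $T$, with $\mathrm{LR}(\nu)>0$ and regret $\Omega\big(\frac{\log T}{\log\log T}\big)\cdot\mathrm{LR}(\nu)$.*

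*Proof.* Draw $\nu$ from the hard prior. A suboptimal dud has $\mathrm{kl}(0,\mu_*)\ge\ln(1/\epsilon)=\ell/8$, so it contributes at most $9$ to $\mathrm{LR}(\nu)$.

Any other suboptimal arm requires some level to be present. Let $k$ be the smallest one. The arm has $\Delta_i\ge d_k/2$, so by (1) it contributes at most $1+4\epsilon\ell/d_k$. Since $\sum_kp_k\cdot4\epsilon\ell/d_k=4L/\ell\le1$, we get $\mathbb E[\mathrm{LR}(\nu)]\le10K$.

By Theorem 5.2, the average regret is at least $KL/640$. Instances with $\mathrm{LR}(\nu)=0$ have no regret. So some instance with $\mathrm{LR}(\nu)>0$ has regret at least $(L/6400)\,\mathrm{LR}(\nu)$. ∎

## References

- A. Agarwal, S. Khanna and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022. arXiv:2205.00984.
- S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020. arXiv:2004.04666.
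- S. Assadi and C. Wang. The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. *COLT*, 2024. arXiv:2309.03145.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- V. Braverman, S. Garg, C. Wang, D. P. Woodruff and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
- A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 2000.
- A. R. Chaudhuri and S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. *AAAI*, 2020.
- T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 1970.
- V. F. Farias and R. Madan. The irrevocable multiarmed bandit problem. *Operations Research*, 2011. arXiv:0806.4133.
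- J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 1979.
- S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
- R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018. arXiv:1712.09007.
- R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.
- P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 1980.
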